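# Encode, Shuffle, Analyze Privacy Simplified: One Hybrid and One Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erlingsson, Feldman, Mironov, Raghunathan, Song, Talwar and Thakurta [1] showed that randomized one-hot reports, when split into bits and anonymized, satisfy central differential privacy with $\varepsilon_c=\sqrt{64e^{\varepsilon_\ell}\log(4/\delta)/n}$. Their proof imports an amplification-by-shuffling bound. The standard proofs of such bounds decompose each report into a mixture and then analyze an auxiliary counting experiment.

We give a self-contained proof that needs neither step. Two neighboring datasets become identical, up to order, once each receives the other's differing record in place of the same randomly chosen shared record. The likelihood ratio of this random replacement is an average of independent bounded variables, so one concentration estimate finishes the argument. We obtain the theorem with its stated constant on its whole parameter range. The argument applies unchanged to every pure local randomizer. We also prove the report-fragmenting theorem of [1] by adding two linear inequalities.

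## I. Introduction

A transit agency may want to know where its passengers begin their journeys without learning where any one of them lives. With *randomized response* [2], [3], each passenger's phone answers one yes-or-no question per stop and occasionally flips the answer. Frequent flips protect the passenger but drown out the quiet stops. Rare flips preserve the statistics but leave each report revealing.

The *Encode, Shuffle, Analyze* architecture [4] eases this conflict by hiding who sent which report. The rare flips of a whole crowd then protect each of its members [5], [6].

The main guarantee of Erlingsson et al. [1, Theorem III.1] quantifies this effect for *attribute fragmenting*, in which each bit of a one-hot report is anonymized separately. It is the basis of the central privacy claims in their histogram experiments, and it is the theorem we reprove here.

### A. Amplification by Shuffling, in Earlier Proofs

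The difficulty of the theorem lies in a bound for shuffled binary randomized response, which [1] quotes from Cheu et al. [6]. There are three established routes to such a bound.

Cheu et al. single out the respondents who answer at random. They analyze the resulting binomial noise, apply amplification by subsampling, and control the random number of these respondents.

The shortest earlier argument we know is the *privacy blanket* proof of Balle et al. [7, Theorem 3.1]. It also splits the randomizer into a truthful part and a random part. It then enlarges the attacker's view, computes a ratio of multinomial probabilities, and bounds a ratio of two binomial counts. That proof is specific to randomized response. For convenience it is stated for $\varepsilon_c\le1$, whereas the range in [1] extends to $\varepsilon_c\approx2.14$.

Feldman, McMillan and Talwar [8] obtained the optimal $e^{\varepsilon_\ell/2}$ dependence for all pure local randomizers. They write reports as mixtures containing *clones* of the target's report, simulate the protocol from the clone counts, and compare the distributions of those counts. Refinements of these decompositions give sharper numerical bounds [9], [10], which we do not try to match.

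### B. A Common Hybrid, and Its Antecedents

Consider the neighbors $D=(x,x_2,\dots,x_n)$ and $D'=(x',x_2,\dots,x_n)$. Choose $i\in\{2,\dots,n\}$ uniformly. Overwrite $x_i$ by $x'$ in $D$, and by $x$ in $D'$. The results are

$$(x,\dots,x',\dots,x_n)\qquad\text{and}\qquad(x',\dots,x,\dots,x_n).$$

After shuffling, they produce exactly the same distribution, which we call the *hybrid*.

It remains to see that overwriting a *random* record is hard to detect. This holds even without shuffling. The likelihood ratio on the ordered reports is the average of $n-1$ single-report likelihood ratios. These are independent and have mean one, so the average is close to one. Both neighbors are therefore close to the hybrid, and hence to each other.

The ingredients have precedents:

- Erlingsson et al. [5] exchange the differing record with a random one, and analyze the exchange by subsampling and composition.
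- Sums of likelihood ratios of blanket samples appear in the general analysis of [7].
- If all other respondents hold the target's value, the shuffled likelihood ratio is itself an average; see Girgis et al. [11] and Shvets [12, Lemma 4.1]. For general neighbors one gets a conditional expectation instead [12, Lemma 4.2].
- Hiding one record in a random position is the subject of random check-ins [13] and random allocation [14].

The step we have not seen in earlier work is the comparison of *both* neighbors with one hybrid. It makes the averaging argument available for arbitrary datasets, with no preliminary reduction.

### C. Summary of Contributions

- **§II.** We prove amplification by shuffling for arbitrary pure local randomizers, with the order of magnitude first established in [8]. The proof uses no mixture decomposition, simulator, binomial coefficient, subsampling lemma or composition theorem.
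- **§III.** We deduce the main theorem of [1] at full strength. The same concentration estimate gives the accompanying accuracy bound, under a restriction on the failure probability that [1] omits.
- **§IV.** We prove the report-fragmenting theorem of [1] without its reduction to binary alphabets or its optimization step.

All proofs are in the appendix, and none relies on a cited result. Theorems III.1, III.2 and IV.1 are numbered as in [1].

## II. Definitions and Assumptions

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\delta\in(0,1]$. We write report distributions as probability mass functions. For continuous reports, read densities.

### A. Replacement and Removal Privacy

Two random variables are *$(\varepsilon,\delta)$-close* if the probabilities $p,p'$ that they assign to any one event satisfy $p\le e^\varepsilon p'+\delta$ and $p'\le e^\varepsilon p+\delta$. The next two definitions are those of [1].

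**Definition II.1 (Replacement).** An algorithm on $\mathcal D^n$ is *replacement $(\varepsilon,\delta)$-DP* if its outputs on any two datasets differing in one record are $(\varepsilon,\delta)$-close. A local randomizer $\mathcal R$ is *replacement $\varepsilon$-LDP* if $\mathcal R(x)$ and $\mathcal R(x')$ are $(\varepsilon,0)$-close for all $x,x'$.

**Definition II.2 (Removal).** An algorithm $\mathcal M$ on $\mathcal D^n$ is *removal $(\varepsilon,\delta)$-DP* if it has an extension $\mathcal M'(D,I)$, for $I\subseteq[n]$, such that:

1. $\mathcal M'(D,[n])=\mathcal M(D)$;
2. $\mathcal M'(D,I)$ uses only the records indexed by $I$;
3. $\mathcal M'(D,I)$ and $\mathcal M'(D,I')$ are $(\varepsilon,\delta)$-close whenever $|I\triangle I'|=1$.

A local randomizer $\mathcal R$ is *removal $\varepsilon$-LDP* if a single reference variable $\mathcal R_0$ is $(\varepsilon,0)$-close to every $\mathcal R(x)$.

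### B. Anonymity and Amplification by Shuffling

Respondents randomize independently, and a shuffler reveals only the multiset of the $n$ reports it receives. A randomly ordered list or a sum can be generated from this multiset, so our guarantees cover those outputs too.

**Lemma II.3 (Amplification).** *Let $\mathcal R$ be replacement $\varepsilon_\ell$-LDP with $\varepsilon_\ell>0$, and let $n\ge14e^{\varepsilon_\ell}\log(4/\delta)$. Then the multiset $\{\mathcal R(x_1),\dots,\mathcal R(x_n)\}$ is replacement $(\varepsilon,\delta)$-DP for*

$$\varepsilon=6\,(1-e^{-\varepsilon_\ell})\sqrt{\frac{e^{\varepsilon_\ell}\log(4/\delta)}{n-1}}.$$

Appendix A proves this by the hybrid argument of Section I-B.

## III. Histograms via Attribute Fragmenting

Each of $n$ respondents holds a value $x_i\in[k]$. The analyzer wants the fraction $h_j$ of respondents holding each value $j$. Put $a=e^{\varepsilon_\ell}$.

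> **Algorithm 1: Attribute-fragmented $k$-RAPPOR [1].**
>
> 1. Respondent $i$ encodes $x_i$ as the one-hot vector $(x_i^{(1)},\dots,x_i^{(k)})$.
> 2. The respondent flips each bit independently with probability $1/(1+a)$, obtaining $(Y_i^{(1)},\dots,Y_i^{(k)})$.
> 3. The bit $Y_i^{(j)}$ goes to the $j$-th of $k$ separate shufflers.

The analyzer sees the outputs of all $k$ shufflers and computes

$$\hat h_j=\frac1n\sum_{i=1}^n\frac{(a+1)Y_i^{(j)}-1}{a-1}.$$

**Theorem III.1 (Privacy guarantee).** *Algorithm 1 is removal $\varepsilon_\ell$-LDP. If $0<\varepsilon_\ell\le\log n-\log(14\log(4/\delta))$, then the joint output of the shufflers is removal $(\varepsilon_c,\delta)$-DP for*

$$\varepsilon_c=\sqrt{\frac{64\,e^{\varepsilon_\ell}\log(4/\delta)}{n}}.$$

The statement in [1] also assumes $\varepsilon_\ell\ge1$ and $\delta\ge n^{-\log n}$. We need neither assumption.

**Theorem III.2 (Utility/privacy tradeoff).** *Let $\varepsilon_\ell\ge1$ and $1\le\log(k/\beta)\le ne^{-\varepsilon_\ell}$, and define $\varepsilon_c$ as above. With probability at least $1-\beta$,*

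$$\max_j|\hat h_j-h_j|\le7\sqrt{\frac{\log(k/\beta)}{ne^{\varepsilon_\ell}}}=\frac{56\sqrt{\log(k/\beta)\log(4/\delta)}}{n\varepsilon_c}.$$

This differs from the printed Theorem III.2 of [1] in two ways. First, that statement has $e^{\varepsilon_\ell/2}$ where its proof has the stronger $e^{\varepsilon_\ell}$; we prove the latter. Second, it places no restriction on $\beta$. Some lower bound on $\beta$ is necessary, because rare flips have Poisson tails. Appendix B gives both proofs and explains this point.

## IV. Report Fragmenting

Report fragmenting limits what an attacker learns by capturing a few of one respondent's messages. The respondent draws a *backstop* $y=\mathcal R_b(x)$ once, and then sends $\tau$ independent samples of $\mathcal R_f(y)$.

**Theorem IV.1 (Privacy guarantee).** *Let $\mathcal R_b$ and $\mathcal R_f$ be replacement LDP with parameters $\varepsilon_b$ and $\varepsilon_f$. Any fixed set of $t\le\tau$ fragments is jointly replacement $\varepsilon$-LDP for*

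$$\varepsilon=\log\frac{e^{\varepsilon_b+t\varepsilon_f}+1}{e^{\varepsilon_b}+e^{t\varepsilon_f}}\le\min\{\varepsilon_b,t\varepsilon_f\}.$$

*If $\mathcal R_b$ is instead removal $\varepsilon_b$-LDP, those fragments are removal $\varepsilon$-LDP.*

Naor and Vexler [15, Theorem 4.3] also prove this bound for two chained randomizers. Our proof, in Appendix C, borrows a classical device from Harnack-type oscillation estimates: apply a comparison inequality to a function's distance from each end of its range.

## V. Conclusions

The central privacy of attribute fragmenting follows from two facts. A shuffler cannot see the exchange of two records, and local randomization hides the replacement of a randomly chosen record. The first is an identity, and the second is the concentration of an average.

Passing through a hybrid costs a triangle inequality, so the numerical methods of [8]–[10] remain preferable for calibrating a deployment. We have not revisited the remaining results of [1], on report-fragmented histograms, Crowd IDs and learning.

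## References

[1] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, S. Song, K. Talwar, A. Thakurta, "Encode, Shuffle, Analyze privacy revisited: Formalizations and empirical evaluation," arXiv:2001.03618, 2020.

[2] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, 1965.

[3] Ú. Erlingsson, V. Pihur, A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," *CCS*, 2014.

[4] A. Bittau et al., "Prochlo: Strong privacy for analytics in the crowd," *SOSP*, 2017.

[5] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," *SODA*, 2019.

[6] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev, "Distributed differential privacy via shuffling," *EUROCRYPT*, 2019.

[7] B. Balle, J. Bell, A. Gascón, K. Nissim, "The privacy blanket of the shuffle model," *CRYPTO*, 2019; arXiv:1903.02837.

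[8] V. Feldman, A. McMillan, K. Talwar, "Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling," *FOCS*, 2021; arXiv:2012.12803.

[9] V. Feldman, A. McMillan, K. Talwar, "Stronger privacy amplification by shuffling for Rényi and approximate differential privacy," *SODA*, 2023; corrected version, arXiv:2208.04591.

[10] P. Su, H. Cheng, P. Wang, "Decomposition-based optimal bounds for privacy amplification via shuffling," arXiv:2504.07414, 2025.

[11] A. M. Girgis, D. Data, S. Diggavi, A. T. Suresh, P. Kairouz, "On the Rényi differential privacy of the shuffle model," *CCS*, 2021.

[12] A. Shvets, "Fixed-composition shuffle asymptotics in the full-support Gaussian regime," arXiv:2602.09029, 2026.

[13] B. Balle, P. Kairouz, H. B. McMahan, O. Thakkar, A. Thakurta, "Privacy amplification via random check-ins," *NeurIPS*, 2020.

[14] V. Feldman, M. Shenfeld, "Privacy amplification by random allocation," 2025.

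[15] M. Naor, N. Vexler, "Can two walk together: Privacy enhancing methods and preventing tracking of users," arXiv:2004.03002, 2020.

[16] R. Bhatia, C. Davis, "A better bound on the variance," *Amer. Math. Monthly*, 2000.

## Appendix

### A. Missing Details from Section II

We begin with the only concentration estimate in the paper. It is Bernstein's usual exponential-moment calculation, stated for an arbitrary event.

**Lemma A.1.** *Let $V$ be the average of $m$ independent variables $V_i$ with $\mathbf E V_i=0$, $|V_i|\le b$ and $\mathbf E V_i^2\le\sigma^2$. Let $1\le L\le m\sigma^2/b^2$ and $\eta=2\sigma\sqrt{L/m}$. Then every event $S$ satisfies*

$$\mathbf E\big[|V|\,\mathbf 1_S\big]\le\eta\,\big(\Pr[S]+e^{-L}\big).$$

*Proof.* Put $\lambda=2L/\eta=\sqrt{mL}/\sigma$, so that $|\lambda V_i/m|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbf E\,e^{\pm\lambda V}\le(1+L/m)^m\le e^L.\tag{1}$$

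Since $u\le e^u$ for all $u$, we also have $|V|\le\eta+e^{\lambda(|V|-\eta)}/\lambda$. Multiply this by $\mathbf 1_S$ and take expectations. By (1), the last term contributes at most $2e^{L-2L}/\lambda=\eta e^{-L}/L\le\eta e^{-L}$. ∎

*Proof of Lemma II.3.* Put $a=e^{\varepsilon_\ell}$, $L=\log(4/\delta)>1$ and $m=n-1\ge13aL$. Let $r_x$ be the mass function of $\mathcal R(x)$. By LDP, all the $r_x$ have the same support.

By symmetry, take the neighbors to be $D=(x,x_2,\dots,x_n)$ and $D'=(x',x_2,\dots,x_n)$. Fix an event $S$ determined by the multiset of reports. Let $p$ and $p'$ be its probabilities under $D$ and $D'$.

**The hybrid.** For $i\ge2$, let $q_i$ be the probability of $S$ when $x_i$ is overwritten by $x'$ in $D$. Exchanging records $1$ and $i$ shows that $q_i$ is also the probability of $S$ when $x_i$ is overwritten by $x$ in $D'$. Hence

$$q=\frac1m\sum_{i=2}^nq_i$$

is unchanged when $D$ and $D'$ trade roles.

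**The average.** Let $Y_1,\dots,Y_n$ be the unshuffled reports on $D$, and set

$$V_i=\frac{r_{x'}(Y_i)}{r_{x_i}(Y_i)}-1,\qquad V=\frac1m\sum_{i=2}^nV_i.$$

Overwriting $x_i$ by $x'$ multiplies the probability of each report vector by $1+V_i$. Thus $q_i=\mathbf E[(1+V_i)\mathbf 1_S]$, and

$$q-p=\mathbf E[V\mathbf 1_S].\tag{2}$$

The $V_i$ are independent, have mean zero, and lie in $[1/a-1,\,a-1]$. Taking expectations in $(a-1-V_i)(V_i+1-1/a)\ge0$, as in [16], gives $\mathbf E V_i^2\le(a-1)^2/a$.

Apply Lemma A.1 with $b=a-1$ and $\sigma^2=(a-1)^2/a$. Its hypothesis is $1\le L\le m/a$, which holds. Together with (2), and then with the roles of $D$ and $D'$ reversed, it gives

$$|q-p|\le\eta\,(p+\delta/4),\qquad|q-p'|\le\eta\,(p'+\delta/4).$$

Therefore

$$(1-\eta)(p+\delta/4)\le q+\delta/4\le(1+\eta)(p'+\delta/4).\tag{3}$$

**The constants.** Here $\eta=2(1-1/a)\sqrt{aL/m}=\varepsilon/3$, and $\eta^2\le4/13<1/3$. So $\rho=(1+\eta)/(1-\eta)$ satisfies $\rho\le4$ and

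$$\log\rho=\int_0^\eta\frac{2\,du}{1-u^2}\le3\eta=\varepsilon.$$

Now (3) gives $p\le\rho\,(p'+\delta/4)\le e^\varepsilon p'+\delta$. The reverse inequality follows by symmetry. ∎

**Remark (Adaptive randomizers).** The proof also covers the setting of [5], [8]. There the records are first permuted uniformly, and each $\varepsilon_\ell$-LDP randomizer may depend on earlier reports. The transcript's distribution does not depend on the order of the dataset, so the hybrid step holds for every transcript event.

Overwriting $x_i$ changes one factor in the joint probability of the permutation and the transcript. Let $1+V_i$ be the ratio of the new factor to the old, so that (2) holds. Given the permutation and the reports preceding respondent $i$'s, $V_i$ has mean zero and obeys the same bounds as before. Independence was used only in (1), which now follows by conditioning on the permutation and integrating out the reports from last to first.

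### B. Missing Details from Section III

*Proof of Theorem III.1.* Flipping one bit with probability $1/(1+a)$ is replacement $\varepsilon_\ell$-LDP. Let $\mathcal R_0$ be the randomization of the all-zero vector. A one-hot vector differs from it in one bit, so each report's probability differs from its probability under $\mathcal R_0$ by a factor $a^{\pm1}$. This proves the local claim.

For the central claim, let $\mathcal M'(D,I)$ run the protocol with the all-zero vector in place of every record outside $I$. Conditions 1 and 2 of Definition II.2 are immediate.

Suppose $I\triangle I'=\{i\}$ and $x_i=j$. The two runs differ only in the bit that respondent $i$ randomizes for shuffler $j$. The outputs of the other shufflers have the same distribution in both runs and are independent of the output of shuffler $j$.

Fix those other outputs, apply Lemma II.3 to shuffler $j$, and average the resulting inequality. The lemma's hypothesis on $n$ is exactly the assumed upper bound on $\varepsilon_\ell$. Its parameter is at most $\varepsilon_c$, because $36/(n-1)\le64/n$ for $n\ge3$. ∎

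*Proof of Theorem III.2.* Fix $j$. The error $V=\hat h_j-h_j$ is the average of the $n$ independent mean-zero variables

$$V_i=\frac{(a+1)Y_i^{(j)}-1}{a-1}-x_i^{(j)}.$$

We have $|V_i|=a/(a-1)$ if the bit was flipped, and $|V_i|=1/(a-1)$ otherwise. So Lemma A.1 applies with $b=a/(a-1)$, $\sigma^2=a/(a-1)^2$ and $L=\log(k/\beta)\le n/a$.

For $S=\{|V|>2\eta\}$ it gives $2\eta\Pr[S]\le\eta(\Pr[S]+\beta/k)$, so $\Pr[S]\le\beta/k$. Since $a\ge e$,

$$2\eta=\frac{4a}{a-1}\sqrt{\frac{L}{na}}\le7\sqrt{\frac{L}{na}}.$$

A union bound over $j$ finishes the proof. ∎

**Why $\beta$ must be restricted.** Fix $k\ge2$ and $\delta$. Put $\mu=14\log(4/\delta)$, and let $n\to\infty$ with $a=n/\mu$. For a value $j$ that nobody holds, $n\hat h_j$ converges in distribution to $\mathrm{Poisson}(\mu)-\mu$. An unrestricted version of Theorem III.2, with any constant, would bound this limit by $O(\sqrt{\mu\log(k/\beta)})$ with probability $1-\beta$ for every $\beta$. That is impossible, since a Poisson variable is not sub-Gaussian.

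### C. Missing Details from Section IV

*Proof of Theorem IV.1.* Put $B=e^{\varepsilon_b}$ and $F=e^{t\varepsilon_f}$. Fix an event concerning the $t$ fragments, and let $f(y)$ be its probability given the backstop $y$.

Changing $y$ changes the probability of any tuple of fragments by a factor of at most $F$. With $c=\inf f$, both $f-c$ and $Fc-f$ are therefore nonnegative.

Let $u=\mathbf E f(\mathcal R_b(x))$ and $v=\mathbf E f(\mathcal R_b(x'))$. By the privacy of $\mathcal R_b$, the expectations of a nonnegative function under these two distributions differ by a factor of at most $B$. Hence

$$u-c\le B(v-c),\qquad Fc-v\le B(Fc-u).$$

Add $F$ times the first inequality to the second. The terms in $c$ cancel, leaving

$$(B+F)\,u\le(BF+1)\,v,$$

which is the claimed bound. Since $B,F\ge1$, we also have $BF+1\le(B+F)\min\{B,F\}$.

For removal privacy, use as the reference the fragments generated from the reference variable $\mathcal R_0$ of $\mathcal R_b$. Then apply the same argument to the pair $\mathcal R_b(x),\mathcal R_0$ in both orders. ∎
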